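# Multiobjective Markov Control Processes with Unequal Vanishing Discounts: a Linear Program over Paths of Stable Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiobjective Markov control processes in which each cost has its own discount factor. The model is weakly continuous, has continuously varying compact action sets, and satisfies a drift condition that is automatic on compact state spaces. Costs are continuous and of smaller order than the drift function. No ergodicity is assumed.

We introduce a linear program whose variables are paths of stable measures, increasing in an accessibility order. As the discount factors tend to 1, at arbitrary relative speeds, this program uniformly approximates the performance set for all cost vectors if and only if all scalar discounted values converge uniformly on compact sets. Average criteria can be included, up to dominated vectors, if and only if these scalar limits also equal the optimal average costs. Both conditions hold for finite partially observed models and, within our class, for countable, total-variation continuous and nonexpansive models. Under the first condition the dual program is solvable and there is no duality gap. Finally, the program for one vector of positive discount rates attains, in every model, all that the program for a second vector attains if and only if the second is the image of the first under a Bernstein function.

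*2020 Mathematics Subject Classification:* 93E20, 90C40, 90C29.

*Keywords and phrases:* multiobjective Markov control, unequal discount factors, vanishing discount, stable measures, partial observation, Bernstein functions.

## 1 Introduction

In a multiobjective Markov control process (MCP), a policy $\pi$ is judged by a cost vector $(V_1(\pi),\dots,V_q(\pi))$. The set of these vectors, the *performance set*, determines the Pareto cost vectors and the compromises among them. Hernández-Lerma and Romera [9] described it by a linear program when all costs have one discount factor. In their last section they turn to cost vectors that combine average criteria with several discount factors, and they propose a reduction to a Pareto problem over *stable measures*, the stationary state–action distributions.

One stable measure is not enough, even when all discount factors are close to 1. The controller can serve an impatient criterion first and a patient one later. In a multichain model, however, serving one criterion may destroy the possibility of serving another. We therefore ask three questions. Does the performance set have a limit as the discount factors tend to 1 at different speeds? Which linear program describes it? When does one profile of time preferences offer more than another?

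**Contributions of this paper.** We work under continuity, compactness and drift hypotheses (Assumption 2.1). The right variable turns out to be a *path* of stable measures that increases in an order recording the irreversible features of the model.

Theorem 3.4 shows that the resulting program approximates the performance sets, uniformly in the relative speeds, exactly when it does so for a single criterion. It holds in particular for every finite partially observed model (Proposition 3.5). The scalar hypothesis concerns *all* continuous costs of the permitted growth. Uniform convergence for the weighted sums of the given costs does not suffice, even for the existence of a limit (Example 3.8).

Theorem 5.1 gives strong duality under the same hypothesis. Theorem 6.1 answers the third question for positive discount rates: the comparisons valid in all models are those given by Bernstein functions.

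**Related literature.** For fixed unequal discount factors, see Feinberg and Shwartz [6], Chatterjee, Forejt and Wojtczak [4], and Bahmani et al. [1]. Weighted discounted–average criteria are treated in [11], and payoff sets of partially observed models in [14]. For finite models, the average cost performance set is described in [3, 10], and the limit with a common discount factor in [5].

Two lines of work are closest to ours.

- Lehrer and Pauzner [12] found the limit feasible set of a two-player repeated game with unequal discounting; see [22] for more players. This is our problem with a single state. The averaging method for singularly perturbed control systems [7] leads to similar integrals when the limit set of occupation measures is independent of the initial state. In these situations no order constraint appears.
- For one criterion, Rosenberg, Solan and Vieille [19], Renault [17], and Renault and Venel [18] proved the existence of long-run values without ergodicity, for partially observed and nonexpansive models; see also the Tauberian theorem in [13]. These results allow at most the weight of a single cost to vary over time. With unequal discount factors the scalarized cost itself varies, and the controller has to move between long-run regimes.

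Several ingredients are borrowed. Lemma 4.2(a) is in substance the characterization of the limit value in [18], and the proof of Proposition 3.5 adapts arguments of [17, 18]. Lemma 7.1 combines the constant payoff idea of [21] with generic uniqueness of minimizing measures, as in [15]. The question in Section 6 is modelled on Blackwell's comparison of experiments [2].

**Organization of the paper.** Section 2 introduces the model. Section 3 defines the limit program, states the main theorem and gives two examples. Section 4 treats scalar problems. Sections 5 and 6 deal with duality and with the comparison of discount rates. The main theorem is proved in Section 7. Section 8 contains further remarks, including an exact program for mixed criteria with fixed discount factors.

**Remark 1.1.** (Notation) We write $\langle\mu,g\rangle:=\int g\,d\mu$, and $\widehat\mu$ for the state marginal of a state–action measure $\mu$. For $\Gamma\subset\mathbb R^q$ we put $\Gamma^+:=\Gamma+\mathbb R^q_+$, which has the same Pareto points as $\Gamma$. The Hausdorff distance for the maximum norm is $d_H$.

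## 2 Multiobjective MCPs

Consider a control model with Borel state and action spaces $X$ and $A$, constraint set $\mathbb K=\{(x,a)\mid a\in A(x)\}$, transition law $Q$, and costs $c=(c_1,\dots,c_q)$. We write
$$Qu(x,a):=\int u(y)Q(dy|x,a),\qquad \mu Q:=\int Q(\cdot|x,a)\,\mu(d(x,a)).$$
The following assumption is in force throughout.

**Assumption 2.1.**

(a) The sets $A(x)$ are nonempty and compact, and $x\mapsto A(x)$ is upper and lower semicontinuous.

(b) $Q$ is weakly continuous.

(c) There are a continuous function $w:X\to[1,\infty)$ with compact level sets $\{w\le k\}$, and constants $0\le\beta<1$ and $b$, such that $Qw\le\beta w+b$ on $\mathbb K$.

(d) Each $c_i$ belongs to $\mathcal C(\mathbb K)$, the closure of the bounded continuous functions in the norm $\|g\|:=\sup|g(x,a)|/w(x)$.

If $X$ is compact we may take $w\equiv1$. In general, $g\mapsto g/w$ identifies $\mathcal C(\mathbb K)$ with the continuous functions vanishing at infinity, so $\mathcal C(\mathbb K)$ is a separable Banach space. The space $\mathcal C(X)$ is defined likewise, and $Q$ is a bounded operator from $\mathcal C(X)$ to $\mathcal C(\mathbb K)$.

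Initial distributions $\gamma$ are always assumed to satisfy $\langle\gamma,w\rangle<\infty$. Put $B_0:=b/(1-\beta)$. For $B\ge B_0$, let $P_B(X)$ and $P_B(\mathbb K)$ be the sets of probability measures under which the integral of $w$ is at most $B$. They are convex, and compact for weak convergence. Integration of a function in $\mathcal C(X)$, respectively $\mathcal C(\mathbb K)$, is continuous on them. We metrize $P_B(\mathbb K)$ by
$$d(\mu,\mu'):=\sum_l2^{-l}|\langle\mu-\mu',g_l\rangle|,$$
where $\{g_l\}$ is dense in the unit ball of $\mathcal C(\mathbb K)$.

**Flows.** A *flow from* $\gamma$ is a sequence $\nu=(\nu_t)_{t\ge0}$ of probability measures on $\mathbb K$ with
$$\widehat\nu_0=\gamma,\qquad\widehat\nu_{t+1}=\nu_tQ.$$
The state–action distributions of any randomized, history-dependent policy form a flow. Conversely, disintegration shows that every flow comes from a randomized Markov policy. We may therefore work with flows. If $\gamma\in P_B(X)$, the flows from $\gamma$ form a compact convex subset of $P_B(\mathbb K)^{\mathbb N}$.

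For a probability vector $\theta=(\theta_t)_{t\ge0}$, put $\nu[\theta]:=\sum_t\theta_t\nu_t$. The uniform average over the times $m\le t<n$ is denoted by $\nu[m,n)$.

**The performance set.** Given $\delta\in(0,1]^q$, let
$$V_i(\nu):=\begin{cases}(1-\delta_i)\sum_{t\ge0}\delta_i^t\langle\nu_t,c_i\rangle&\text{if }\delta_i<1,\\ J(\nu,c_i)&\text{if }\delta_i=1,\end{cases}$$
where $J(\nu,g):=\limsup_n\langle\nu[0,n),g\rangle$. The performance set $\Gamma_\delta(\gamma)$ consists of the vectors $V(\nu)$, with $\nu$ a flow from $\gamma$. If all $\delta_i<1$, it is compact and convex. In that case its coordinatewise minimum is the *virtual minimum*, and its point nearest to the virtual minimum in the Euclidean norm is the *strong Pareto vector* [9].

The *discount rates* are $r_i:=-\log\delta_i$. If $r_i>0$, then
$$V_i(\nu)=\int_0^\infty r_ie^{-r_is}\langle\nu_{\lfloor s\rfloor},c_i\rangle\,ds.\tag{2.1}$$

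**Scalar problems.** For $g\in\mathcal C(\mathbb K)$, let $V^g_\theta(x)$ be the minimum of $\langle\nu[\theta],g\rangle$ over the flows from the state $x$. Then $V^g_\theta\in\mathcal C(X)$, and
$$\|V^g_\theta-V^{g'}_\theta\|\le(1+B_0)\|g-g'\|,\qquad\min_{\nu\text{ from }\gamma}\langle\nu[\theta],g\rangle=\langle\gamma,V^g_\theta\rangle.\tag{2.2}$$
The inequality follows from the drift condition. The other assertions follow by backward induction when $g$ is bounded and $\theta$ has finite support, and then in general by approximation; see [8] for background.

By (2.2), for each $\varepsilon>0$ there is a constant $C$ with $|V^g_\theta|\le C+\varepsilon w$ for all $\theta$. Hence, for these functions, uniform convergence on compact sets is the same as norm convergence, and equicontinuity implies relative compactness in $\mathcal C(X)$. When $\theta_t=(1-\alpha)\alpha^t$ we write $V^g_\alpha$.

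## 3 The limit performance set

**Definition 3.1.** A probability measure $\mu$ on $\mathbb K$ is *stable* if $\widehat\mu=\mu Q$ and $\langle\widehat\mu,w\rangle<\infty$. The set of stable measures is $M$. Let
$$U:=\{u\in\mathcal C(X)\mid u(x)\le Qu(x,a)\ \ \forall(x,a)\in\mathbb K\}.$$
We write $\gamma\preceq\gamma'$ if $\langle\gamma,u\rangle\le\langle\gamma',u\rangle$ for all $u\in U$, and put
$$M(\gamma):=\{\mu\in M\mid\gamma\preceq\widehat\mu\}.$$
A *chain above* $\gamma$ is a finite sequence in $M$ with $\gamma\preceq\widehat\mu_1\preceq\dots\preceq\widehat\mu_N$.

Both $M$ and $M(\gamma)$ are compact convex subsets of $P_{B_0}(\mathbb K)$, and they are nonempty by Lemma 4.1 below. The closed cone $U$ consists of the quantities that no action can decrease in expectation. Thus every flow satisfies
$$\widehat\nu_t\preceq\widehat\nu_{t+1}\quad\forall t.\tag{3.1}$$

**Definition 3.2.** A *path above* $\gamma$ is a Borel map $s\mapsto\mu_s$ from $[0,\infty]$ to $M$ such that
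$$\gamma\preceq\widehat\mu_s\preceq\widehat\mu_t$$
for all $s\le t\le\infty$ outside some Lebesgue null subset of $[0,\infty)$. Given $r\in\mathbb R^q_+$, its cost vector $z$ is
$$z_i:=\begin{cases}\int_0^\infty r_ie^{-r_is}\langle\mu_s,c_i\rangle\,ds&\text{if }r_i>0,\\ \langle\mu_\infty,c_i\rangle&\text{if }r_i=0.\end{cases}$$
The set of these vectors is $\Lambda_r(\gamma)$.

Our *primal program* is

(PP) minimize $z$, in the sense of Pareto, over the paths above $\gamma$.

Its objectives and constraints are linear in the path. Rescaling time shows that $\Lambda_{\varepsilon r}(\gamma)=\Lambda_r(\gamma)$ for $\varepsilon>0$. If all rates are equal, averaging a path gives
$$\Lambda_r(\gamma)=\{\langle\mu,c\rangle\mid\mu\in M(\gamma)\}.\tag{3.2}$$

**Lemma 3.3.** *(a) Let $0=s_0<\dots<s_N=\infty$, and let $\Delta$ bound the lengths of the bounded cells. Replace a path by its average on each bounded cell, and by $\mu_\infty$ on the last cell. The result is a path above $\gamma$. The coordinate $z_i$ is unchanged if $r_i=0$, and otherwise changes by at most*
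$$B_0\|c_i\|\,(r_i\Delta+2e^{-r_is_{N-1}}).$$

*(b) $\Lambda_r(\gamma)$ is convex and compact.*

*Proof:* (a) Averages over successive cells are stable and ordered. On the bounded cells, the monotone density $r_ie^{-r_is}$ differs from its cell averages by at most $r_i\Delta$ in $L^1$. The last cell has mass $e^{-r_is_{N-1}}$.

(b) Convexity is clear. Given paths $\mu^k$, use the compactness of relaxed controls with values in $M$ [23] and take barycenters. This gives a subsequence and a Borel map $s\mapsto\mu_s\in M$ such that $\mu^k_\infty\to\mu_\infty$ and, for each $g\in\mathcal C(\mathbb K)$, the functions $\langle\mu^k_s,g\rangle$ converge weak* in $L^\infty[0,\infty)$ to $\langle\mu_s,g\rangle$.

For $u\in U$, the means of $\langle\widehat\mu_s,u\rangle$ over successive intervals are therefore ordered, and lie between $\langle\gamma,u\rangle$ and $\langle\widehat\mu_\infty,u\rangle$. Lebesgue's differentiation theorem, applied to a countable dense subset of $U$, shows that $(\mu_s)$ is a path above $\gamma$. Its cost vector is the limit of those of the subsequence. □

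**The main theorem.** Consider two conditions, each involving only one criterion at a time.

**(S)** For every $g\in\mathcal C(\mathbb K)$, the functions $V^g_\alpha$ converge uniformly on compact sets as $\alpha\uparrow1$. We denote the limit by $v(g)$.

**(A)** For every $g\in\mathcal C(\mathbb K)$ and every $\gamma$, the infimum of $J(\nu,g)$ over the flows from $\gamma$ equals $\langle\gamma,v(g)\rangle$.

The following theorem is proved in Section 7. In it, $r_i=-\log\delta_i$.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds.*

*(a) Condition (S) holds if and only if, for all $q$, all $c\in\mathcal C(\mathbb K)^q$ and all $B\ge B_0$,*
$$\lim_{\eta\downarrow0}\ \sup_{\delta\in[1-\eta,1)^q}\ \sup_{\gamma\in P_B(X)}d_H\big(\Gamma_\delta(\gamma),\Lambda_r(\gamma)\big)=0.\tag{3.3}$$

*(b) Conditions (S) and (A) both hold if and only if, for all such $q$, $c$ and $B$,*
$$\lim_{\eta\downarrow0}\ \sup_{\delta\in[1-\eta,1]^q}\ \sup_{\gamma\in P_B(X)}d_H\big(\Gamma_\delta(\gamma)^+,\Lambda_r(\gamma)^+\big)=0.\tag{3.4}$$

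The next result, proved in Section 4, gives classes of models to which both parts apply.

**Proposition 3.5.** *Under Assumption 2.1, conditions (S) and (A) hold in each of the following cases.*

*(a) $Q$ is continuous in total variation. This includes countable discrete $X$.*

*(b) $A(x)\equiv A$ and, for some compatible metric on $X$, $Qh(\cdot,a)$ is 1-Lipschitz for every $a$ and every bounded 1-Lipschitz $h$.*

*(c) The model is the belief model of a partially observed MCP with finitely many hidden states, actions and signals.*

**Corollary 3.6.** *Suppose that (S) holds, and fix $\gamma$.*

*(a) Let $\delta_i=e^{-\varepsilon\rho_i}$ with all $\rho_i>0$, and let $\varepsilon\downarrow0$. Then $\Gamma_\delta(\gamma)\to\Lambda_\rho(\gamma)$. Every Pareto point of $\Lambda_\rho(\gamma)$ is a limit of Pareto points of $\Gamma_\delta(\gamma)$, and the strong Pareto vectors converge to that of $\Lambda_\rho(\gamma)$.*

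*(b) If the rates are positive, $r_1\to0$, and $r_{i+1}/r_i\to0$ for each $i<q$, then $\Gamma_\delta(\gamma)$ converges to*
$$\{(\langle\mu_1,c_1\rangle,\dots,\langle\mu_q,c_q\rangle)\mid(\mu_1,\dots,\mu_q)\text{ is a chain above }\gamma\}.$$

*Proof:* (a) The first claim follows from (3.3). Let $z$ be a Pareto point of the limit. Choose $z^\varepsilon\in\Gamma_\delta(\gamma)$ tending to $z$, and Pareto points $y^\varepsilon\le z^\varepsilon$. Every limit point of $y^\varepsilon$ lies in $\Lambda_\rho(\gamma)$ and is at most $z$, so it equals $z$. The last claim holds because coordinatewise minima and Euclidean projections are continuous under Hausdorff convergence of compact convex sets.

(b) Put $s_0=0$, $s_q=\infty$ and $s_i=(r_ir_{i+1})^{-1/2}$ for $0<i<q$. The $i$-th exponential density gives mass tending to 1 to $[s_{i-1},s_i)$. The corresponding conditional means of a path form a chain, and each chain defines a path constant on these intervals. Now apply (3.3). □

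In case (b), the virtual minimum is thus attainable in the limit exactly when there is a chain in which each $\mu_i$ minimizes $\langle\cdot,c_i\rangle$ over $M(\gamma)$.

**Example 3.7.** (The stopping model) Let $X=\{0,1\}$, with initial state 0. In state 0 the controller may stay or move to 1, and state 1 is absorbing. Let $c_i(x,a)=x$ for all $i$.

Here $U=\{u\mid u(0)\le u(1)\}$. Along a path, $s\mapsto\widehat\mu_s(\{1\})$ is almost everywhere the distribution function of an arbitrary random time $\tau\in[0,\infty]$. For positive rates this gives
$$\Lambda_r=\{(Ee^{-r_1\tau},\dots,Ee^{-r_q\tau})\mid\tau\text{ a random variable in }[0,\infty]\}.\tag{3.5}$$
For $r=(1,2)$ this is the set $z_1^2\le z_2\le z_1$. Single stable measures give only the diagonal $z_2=z_1$. Dropping the order constraint, as one may in a repeated game, gives the larger set $z_1^2\le z_2\le2z_1-z_1^2$.

**Example 3.8.** We construct a compact model in which the performance sets with a common discount factor converge uniformly, and $V^g_\alpha$ converges pointwise for every continuous $g$, but the sets $\Gamma_\delta^+$ with rates $(2\varepsilon,\varepsilon)$ have no limit.

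Let $X$ consist of the one-point compactification $\{0,1,\dots,\infty\}$ and four isolated points $o,e_1,e_2,e_3$. An action is a choice of the next state.

- The states $e_j$ are absorbing, and every other state may move to any of them.
- A state $k\le\infty$ may also move to $(k-1)^+$, where $\infty-1=\infty$.
- The state $o$ may also move to $\infty$ or to any factorial $n!$.

The cost vector is $y^1=(-3,0)$ at $o$, at $e_1$ and at $1\le k\le\infty$. It is $y^2=(-2,-2)$ at $0$ and $e_2$, and $y^3=(0,-3)$ at $e_3$. Assumption 2.1 holds.

With a common discount factor $\alpha$, the performance set from any state other than the $e_j$ is within $3(1-\alpha)$ of the triangle with vertices $y^1,y^2,y^3$. Also, $V^g_\alpha(x)$ tends to the least value of $g$ on a self-loop reachable from $x$.

Now start at $o$, take $r=(2\varepsilon,\varepsilon)$, and rescale time by $s=\varepsilon t$. Along a trajectory, $2V_1+V_2$ is the integral of $e^{-s}(4e^{-s}c_1+c_2)$. This integrand is uniquely minimized by $y^1$ for $s<\log2$, by $y^2$ for $\log2<s<\log8$, and by $y^3$ for $s>\log8$. Let $m^*$ be the integral of its pointwise minimum.

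For $\varepsilon=(\log2)/n!$, move to $n!$, descend to 0, and leave for $e_3$ at time $3\cdot n!$. The cost tends to $m^*$.

For $\varepsilon=1/(n!\sqrt{n+1})$, every descent takes a rescaled time that is at most $2/\sqrt{n+1}$ or at least $\sqrt{n+1}$. For large $n$, each trajectory therefore uses at most two of the three cost vectors during $1/10\le s\le3$. Its cost exceeds $m^*$ by a fixed positive amount. Hence the minimum of $2V_1+V_2$ has no limit as $\varepsilon\downarrow0$.

## 4 Stable measures and scalar problems

Put $\operatorname{var}\theta:=\theta_0+\sum_t|\theta_{t+1}-\theta_t|$.

**Lemma 4.1.** *Let $\gamma^k\to\gamma$ in $P_B(X)$, let $\nu^k$ be a flow from $\gamma^k$, and let $\operatorname{var}\theta^k\to0$. Then every limit point of $\nu^k[\theta^k]$ lies in $M(\gamma)$.*

*Proof:* For $\mu=\nu[\theta]$ we have
$$\widehat\mu-\mu Q=\theta_0\widehat\nu_0+\sum_t(\theta_{t+1}-\theta_t)\widehat\nu_{t+1},$$
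which has total variation at most $\operatorname{var}\theta$. By weak continuity of $Q$, the limit points are stable. By (3.1), $\widehat\nu_0\preceq\widehat\mu$, and this relation passes to the limit. □

**Lemma 4.2.** *(a) If $V^g_{\alpha_k}\to v$ in norm for some $\alpha_k\uparrow1$, then $v\in U$ and*
$$\langle\gamma,v\rangle=\min_{\mu\in M(\gamma)}\langle\mu,g\rangle\quad\forall\gamma.\tag{4.1}$$

*(b) Suppose that (S) holds. Given $g_1,\dots,g_N\in\mathcal C(\mathbb K)$, put*
$$h_{N+1}:=0,\qquad h_j:=v(g_j+h_{j+1}).\tag{4.2}$$
*Then $h_1\in U$, and the minimum of $\sum_j\langle\mu_j,g_j\rangle$ over the chains above $\gamma$ is $\langle\gamma,h_1\rangle$.*

*Proof:* (a) Passing to the limit in $V^g_\alpha\le(1-\alpha)g+\alpha QV^g_\alpha$ gives $v\in U$. If $\mu\in M(\gamma)$, the constant sequence $\mu$ is a flow from $\widehat\mu$. So (2.2) yields
$$\langle\gamma,v\rangle\le\langle\widehat\mu,v\rangle\le\langle\mu,g\rangle.$$
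By Lemma 4.1, a limit point of optimal $\alpha_k$-discounted occupation measures lies in $M(\gamma)$, and its cost is $\langle\gamma,v\rangle$.

(b) Apply (4.1) successively to $\mu_N,\mu_{N-1},\dots,\mu_1$. □

Call $\mu\in M(\gamma)$ *exposed* if it is the only minimizer of $\langle\cdot,g\rangle$ on $M(\gamma)$ for some $g\in\mathcal C(\mathbb K)$.

**Lemma 4.3.** *$M(\gamma)$ is the closed convex hull of its exposed points.*

*Proof:* The function $\psi(g):=\min_{M(\gamma)}\langle\cdot,g\rangle$ is concave and Lipschitz. By Mazur's theorem [16], a continuous concave function on a separable Banach space is Gâteaux differentiable on a dense set. Every minimizer is a supergradient of $\psi$, so at a point of differentiability the minimizer is unique.

Let $H$ be the closed convex hull of the exposed points. We have shown that $\min_H\langle\cdot,g\rangle=\psi(g)$ for a dense set of $g$, and hence for all $g$. The separation theorem gives $H=M(\gamma)$. □

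**Proof of Proposition 3.5.** We first show that, for each $g$,
$$\{V^g_\theta\mid\theta\text{ a probability vector}\}\text{ is equicontinuous.}\tag{4.3}$$
By (2.2) and truncation, it suffices to treat finitely supported $\theta$ and a dense set of $g$.

In case (a), take $g$ bounded. Then $V^g_\theta(x)=\min_{a\in A(x)}(\theta_0g+Qh)(x,a)$ for some $h$ with $\sup|h|\le\sup|g|$. The functions being minimized are equicontinuous on $\mathbb K$, so Assumption 2.1(a) gives (4.3).

In case (b), take $g$ bounded and $L$-Lipschitz in $x$, uniformly in $a$. By backward induction, the optimal cost from time $t$ on has Lipschitz constant at most $L\sum_{s\ge t}\theta_s$.

In case (c), $X$ is a simplex. Write $\tilde h$ for the positively homogeneous extension of $h$ to the nonnegative orthant. Then
$$Qh(x,a)=\sum_y\tilde h(xP_{a,y}),$$
where $y$ ranges over the signals, the matrices $P_{a,y}$ are nonnegative, and $\sum_yP_{a,y}$ is stochastic. Since $\sum_y\|(x-x')P_{a,y}\|_1\le\|x-x'\|_1$, this operation does not increase the Lipschitz constant of the extension. Lipschitz functions on $X$ have Lipschitz extensions, so the induction of case (b) applies to the extensions. This proves (4.3).

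By (4.3), the family $\{V^g_\alpha\}$ is relatively compact. By (4.1), it has only one limit point as $\alpha\uparrow1$. Thus (S) holds.

We turn to (A). Lemma 4.1 and (4.1) give $J(\nu,g)\ge\langle\gamma,v(g)\rangle$ for every flow from $\gamma$. For the converse, let $\gamma\in P_B(X)$ and $\varepsilon>0$. Let $\mu$ be a limit point of optimal discounted occupation measures, so that $\mu$ is stable and $\langle\mu,g\rangle=\langle\gamma,v(g)\rangle$.

The family in (4.3) is relatively compact. Hence there are a flow $\nu$ from $\gamma$ and geometric weights $\xi$ such that $\gamma':=\sum_j\xi_j\widehat\nu_j$ satisfies
$$\langle\gamma',V^g_\theta\rangle\le\langle\widehat\mu,V^g_\theta\rangle+\varepsilon\le\langle\mu,g\rangle+\varepsilon\quad\forall\theta.$$
Apply the minimax theorem to the compact convex set of flows from $\gamma'$ and the convex set of finitely supported $\theta$. It gives a flow $\nu'$ from $\gamma'$ with
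$$\langle\nu'_t,g\rangle\le\langle\mu,g\rangle+\varepsilon\quad\forall t.$$

Let $\pi'$ be a policy generating $\nu'$. Let $\nu^{(j)}$ be the flow that agrees with $\nu$ before time $j$ and then starts $\pi'$. By linearity in the initial distribution, $\sum_j\xi_j\nu^{(j)}_{j+t}=\nu'_t$. The $n$-stage average costs of the flows $\sum_j\xi_j\nu^{(j)}$ and $\nu'$ therefore differ by at most $2B\|g\|\sum_jj\xi_j/n$. The first of these flows starts from $\gamma$, so (A) follows. □

## 5 The dual program

Fix $r\in\mathbb R^q_+$ and $\lambda\in\mathbb R^q$. For $0\le s<t\le\infty$, put
$$G(s,t):=\sum_{i:\,r_i>0}\lambda_i(e^{-r_is}-e^{-r_it})c_i,\qquad G_\infty:=\sum_{i:\,r_i=0}\lambda_ic_i.$$
The *dual program* is

(DP) maximize $\langle\gamma,u_0\rangle$ over the families $(u_s)_{0\le s\le\infty}$ in $U$ such that
$$\langle\widehat\mu,u_s-u_t\rangle\le\langle\mu,G(s,t)\rangle,\qquad\langle\widehat\mu,u_\infty\rangle\le\langle\mu,G_\infty\rangle\tag{5.1}$$
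for all $\mu\in M$ and $s<t$.

**Theorem 5.1.** *Suppose that Assumption 2.1 and (S) hold. There is a feasible family $u^*$, independent of $\gamma$, such that*
$$\min_{z\in\Lambda_r(\gamma)}\lambda\cdot z=\langle\gamma,u^*_0\rangle=\max(\mathrm{DP})\quad\forall\gamma.$$

*Proof:* For a partition $0=s_0<\dots<s_N=\infty$, apply (4.2) to the costs
$$G(s_0,s_1),\ \dots,\ G(s_{N-1},s_N),\ G_\infty.$$
By Lemma 4.2(b), $\langle\gamma,h_1\rangle$ is the minimum of $\lambda\cdot z$ over the paths that are constant on the cells $[s_{j-1},s_j)$.

Let $\Delta\to0$ and $s_{N-1}\to\infty$. The bound in Lemma 3.3(a) does not depend on $\gamma$. Hence the functions $h_1$ converge uniformly to some $u^*_0\in U$, and $\langle\gamma,u^*_0\rangle$ is the minimum over all paths.

The same construction on $[s,\infty]$ gives $u^*_s\in U$ such that $\langle\gamma,u_s^*\rangle$ is the least cost, from time $s$ on, of a path above $\gamma$. Put $u^*_\infty:=v(G_\infty)$.

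Given $\mu\in M$, consider the path that equals $\mu$ on $[s,t)$ and then follows an optimal path above $\widehat\mu$. It gives the first inequality in (5.1) for $u^*$. The second follows from (4.1). So $u^*$ is feasible.

Finally, let $u$ be feasible. Consider a step path with values $\mu_1,\dots,\mu_N$ on the cells and $\mu_{N+1}$ at $\infty$. For each $j\le N$,
$$\langle\widehat\mu_j,u_{s_{j-1}}\rangle\le\langle\mu_j,G(s_{j-1},s_j)\rangle+\langle\widehat\mu_j,u_{s_j}\rangle\le\langle\mu_j,G(s_{j-1},s_j)\rangle+\langle\widehat\mu_{j+1},u_{s_j}\rangle.$$
Summing, and using $\gamma\preceq\widehat\mu_1$ and the second inequality in (5.1), we get $\langle\gamma,u_0\rangle\le\lambda\cdot z$. Lemma 3.3(a) extends this to all paths. □

Since $\Lambda_r(\gamma)$ is convex, a path with cost vector $z$ is weakly Pareto optimal if and only if $\lambda\cdot z=\langle\gamma,u_0\rangle$ for some nonzero $\lambda\ge0$ and some $u$ feasible for the corresponding (DP). The proof also shows that the recursion (4.2) approximates the support function of $\Lambda_r(\gamma)$ using only scalar long-run values.

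## 6 Comparison of discount rates

A *Bernstein function* is a function on $(0,\infty)$ of the form
$$\varphi(x)=a_0+a_1x+\int_{(0,\infty)}(1-e^{-sx})\,\kappa(ds),$$
where $a_0,a_1\ge0$ and $\kappa$ is a measure with $\int\min(1,s)\,\kappa(ds)<\infty$. For each such $\varphi$ there is a possibly killed subordinator $(\sigma_t)_{t\ge0}$ with
$$Ee^{-x\sigma_t}=e^{-t\varphi(x)};\tag{6.1}$$
see [20, Chapter 5]. We use only (6.1) and the fact that $\sigma$ is nondecreasing and right-continuous, with values in $[0,\infty]$.

**Theorem 6.1.** *For $r,r'\in(0,\infty)^q$, the following are equivalent.*

*(a) $\Lambda_{r'}(\gamma)\subset\Lambda_r(\gamma)$ for every model satisfying Assumption 2.1 and every $\gamma$.*

*(b) $\Lambda_{r'}^+\subset\Lambda_r^+$ in the stopping model of Example 3.7, for each of the $2^q$ choices of costs $c_i(x,a)=\pm x$.*

*(c) There is a Bernstein function $\varphi$ with $r'_i=\varphi(r_i)$ for all $i$.*

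*Proof:* Clearly (a) implies (b).

Assume (b). Given $\lambda\in\mathbb R^q$, choose the sign of $c_i$ to be that of $\lambda_i$, and scalarize with the weights $|\lambda_i|$. This compares the support functions of the compact convex sets (3.5), and shows that the set for $r'$ is contained in the set for $r$. So for every $t>0$ there is a random time $\tau_t$ with
$$e^{-tr'_i}=Ee^{-r_i\tau_t}\quad\forall i.\tag{6.2}$$

Define a continuous curve $k:[0,\infty]\to(0,\infty)^q$ by
$$k_i(s):=\frac{1-e^{-r_is}}{1-e^{-s}},\qquad k_i(0):=r_i,\qquad k_i(\infty):=1.$$
Its convex hull is compact and does not contain 0, so the convex cone $D$ that it generates is closed. By (6.2),
$$\Big(\frac{1-e^{-tr'_i}}t\Big)_{i\le q}=\frac1t\,E\big[(1-e^{-\tau_t})k(\tau_t)\big]\in D.$$
Letting $t\downarrow0$ gives $r'\in D$. Thus $r'_i=\varphi(r_i)$, where $\varphi$ is a finite nonnegative combination of the functions $1$, $x$ and $1-e^{-sx}$. This proves (c).

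Assume (c). Take $\sigma$ as in (6.1), and put $L(s):=\inf\{t\mid\sigma_t>s\}$. Let $T_i$ be exponential with rate $r_i$ and independent of $\sigma$. Then
$$\{L(T_i)>t\}\subset\{\sigma_t\le T_i\}\subset\{L(T_i)\ge t\},\qquad P(\sigma_t\le T_i)=e^{-tr'_i}.$$
Hence $L(T_i)$ is exponential with rate $r'_i$.

Let $(\mu_t)$ be a step path as in Lemma 3.3(a). Put $\tilde\mu_s:=E\mu_{L(s)}$ and $\tilde\mu_\infty:=\mu_\infty$. These measures are stable, and they form a path above $\gamma$ because $L$ is nondecreasing. Moreover,
$$\int_0^\infty r_ie^{-r_is}\langle\tilde\mu_s,c_i\rangle\,ds=E\langle\mu_{L(T_i)},c_i\rangle=\int_0^\infty r'_ie^{-r'_it}\langle\mu_t,c_i\rangle\,dt.$$
So $\Lambda_r(\gamma)$ contains the $r'$-cost vector of every step path. Lemma 3.3 now gives (a). □

**Example 6.2.** (a) Constant functions $\varphi$ show that every $\Lambda_r(\gamma)$ with positive rates contains the set (3.2) of single stable measures. The reverse inclusion holds in all models only when the rates are equal.

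(b) For $q=2$ and $r_1\le r_2$, condition (c) reads $1\le r'_2/r'_1\le r_2/r_1$. Thus widening the gap in patience never shrinks the limit set. For repeated games this effect goes back to [12].

(c) For $r=(1,2,3)$, the cone $D$ is generated by the vectors $(1,\,1+y,\,1+y+y^2)$ with $0\le y\le1$. Condition (c) says that $r'$ is proportional to
$$(1,\ 1+m_1,\ 1+m_1+m_2)\quad\text{with}\quad m_1^2\le m_2\le m_1.$$
This excludes $r'=(1,2,2)$. With three criteria, spreading the rates apart can therefore destroy attainable trade-offs.

## 7 Proof of Theorem 3.4

The main step is to show that any $\mu\in M(\gamma)$ can be sustained for a prescribed long period without losing access to the stable measures above it. We arrange to sustain $\mu$ for *twice* that period. By (3.1), the unused second half then controls the state distribution at the end of the first.

**Lemma 7.1.** *Suppose that (S) holds. Let $\gamma^k\to\gamma$ in $P_B(X)$ and $\mu\in M(\gamma)$.*

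*(a) For any integers $n_k\to\infty$, there are flows $\nu^k$ from $\gamma^k$ with*
$$\nu^k[0,n_k)\to\mu\quad\text{and}\quad\nu^k[n_k,2n_k)\to\mu.$$
*For these flows, every limit point $\gamma'$ of $\widehat\nu^k_{n_k}$ satisfies $\gamma'\preceq\widehat\mu$.*

*(b) If (A) also holds, there are flows $\nu^k$ from $\gamma^k$ with*
$$\lim_k\ \limsup_n\ d(\nu^k[0,n),\mu)=0.$$
*In particular, $J(\nu^k,c_i)\to\langle\mu,c_i\rangle$ for all $i$.*

*Proof:* (a) Let $f_k(\mu)$ be the infimum, over the flows $\nu$ from $\gamma^k$, of
$$d(\nu[0,n_k),\mu)+d(\nu[n_k,2n_k),\mu).$$
Flows can be mixed, so $f_k$ is convex. It is also 2-Lipschitz. Hence $\{\mu\in M(\gamma)\mid f_k(\mu)\to0\}$ is closed and convex. By Lemma 4.3, we may assume that $\mu$ is the only minimizer of some $\langle\cdot,g\rangle$ on $M(\gamma)$.

Let $\theta^k$ be the geometric weights with factor $\alpha_k=e^{-1/n_k}$, and let $\nu^k$ be an optimal flow from $\gamma^k$ for these weights and the cost $g$. By (S) and (4.1),
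$$\langle\nu^k[\theta^k],g\rangle=\langle\gamma^k,V^g_{\alpha_k}\rangle\to\langle\gamma,v(g)\rangle=\langle\mu,g\rangle.\tag{7.1}$$

Put $p:=e^{-2}/2$. Then $\theta^k_t\ge p/n_k$ for $t<2n_k$. Let $\xi^k$ be the uniform distribution on the times in $[0,n_k)$. We can write
$$\theta^k=p\,\xi^k+(1-p)\zeta^k,$$
where $\zeta^k$ is a probability vector. Both $\operatorname{var}\xi^k$ and $\operatorname{var}\zeta^k$ tend to 0.

Let $(\mu',\mu'')$ be any limit point of $(\nu^k[\xi^k],\nu^k[\zeta^k])$. By Lemma 4.1, both measures lie in $M(\gamma)$. By (7.1),
$$p\langle\mu',g\rangle+(1-p)\langle\mu'',g\rangle=\langle\mu,g\rangle.$$
So both are minimizers, and $\mu'=\mu$. Thus $\nu^k[0,n_k)\to\mu$. The same argument, with the same flows, applies to $[n_k,2n_k)$. This proves the first assertion for all $\mu\in M(\gamma)$.

For $u\in U$, (3.1) gives
$$\langle\widehat\nu^k_{n_k},u\rangle\le\langle\nu^k[n_k,2n_k),u\rangle\to\langle\widehat\mu,u\rangle,$$
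which proves the second assertion.

(b) The infimum of $\limsup_nd(\nu[0,n),\mu)$ over the flows from $\gamma^k$ is convex and 1-Lipschitz in $\mu$. So we may again assume that $\mu$ is exposed by some $g$. By (A), choose flows with
$$J(\nu^k,g)\le\langle\gamma^k,v(g)\rangle+1/k.$$
Choose $n_k\ge k$ such that
$$\langle\nu^k[0,n_k),g\rangle\le J(\nu^k,g)+1/k$$
and
$$d(\nu^k[0,n_k),\mu)\ge\limsup_nd(\nu^k[0,n),\mu)-1/k.$$
By Lemma 4.1, each limit point of $\nu^k[0,n_k)$ lies in $M(\gamma)$. Its cost is at most $\langle\mu,g\rangle$, so it equals $\mu$. This proves the displayed limit in (b). The last claim follows because $\langle\cdot,c_i\rangle$ is uniformly continuous on $P_B(\mathbb K)$. □

**Lemma 7.2.** *Let $\gamma^k\to\gamma$ in $P_B(X)$. Fix $N\ge0$, and let $0=t^k_0<\dots<t^k_N$ be integers with $t^k_j-t^k_{j-1}\to\infty$ for each $j$.*

*(a) Let $\nu^k$ be flows from $\gamma^k$. Put $\mu^k_j:=\nu^k[t^k_{j-1},t^k_j)$ for $j\le N$, and let $\mu^k_{N+1}$ be a limit point of $\nu^k[0,n)$ as $n\to\infty$. Then $J(\nu^k,c_i)\ge\langle\mu^k_{N+1},c_i\rangle$ for all $i$, and every limit point of $(\mu^k_1,\dots,\mu^k_{N+1})$ is a chain above $\gamma$.*

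*(b) Suppose that (S) holds, and let $(\mu_1,\dots,\mu_{N+1})$ be a chain above $\gamma$. Along a subsequence, there are flows $\nu^k$ from $\gamma^k$ with $\nu^k[t^k_{j-1},t^k_j)\to\mu_j$ for $j\le N$. If (A) holds, they can be chosen so that also $J(\nu^k,c_i)\to\langle\mu_{N+1},c_i\rangle$ for all $i$.*

*Proof:* (a) The inequality follows from the definition of $J$. Lemma 4.1, applied to the flow from time $t$ on, gives $\mu^k_{N+1}\in M(\widehat\nu^k_t)$ for every $t$. With (3.1), this yields
$$\gamma^k\preceq\widehat\mu^k_1\preceq\dots\preceq\widehat\mu^k_{N+1}.$$
These relations pass to the limit. The limits are stable by Lemma 4.1 and the closedness of $M$.

(b) On the first block, use the flows of Lemma 7.1(a) for $\mu_1$. Pass to a subsequence along which the state distributions at time $t^k_1$ converge to some $\gamma'$. Then $\gamma'\preceq\widehat\mu_1\preceq\widehat\mu_2$, so $\mu_2\in M(\gamma')$.

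Restart from these distributions, apply Lemma 7.1(a) to $\mu_2$ on the second block, and continue in this way. After the last block, use Lemma 7.1(b) for $\mu_{N+1}$ if (A) holds, and any flow otherwise. □

Lemma 7.2 places no restriction on the ratios of the block lengths. This gives the uniformity in Theorem 3.4.

**Proof of Theorem 3.4.** *Necessity of the scalar conditions.* Take $q=1$ and $c_1=g$. By (3.2), the left endpoint of $\Lambda_r(\gamma)$ is $\min_{M(\gamma)}\langle\cdot,g\rangle$, whatever $r$ is. Applying (3.3) or (3.4) to point masses shows that $V^g_\alpha$ converges uniformly on each set $\{w\le B\}$. This is (S). Taking $\delta=1$ in (3.4), and using (4.1), gives (A).

*Sufficiency.* Fix $c$, $B$ and an integer $\ell\ge1$, and put
$$\varepsilon:=\frac{2B}{\ell}\max_i\|c_i\|.$$
Let $\delta^k\to(1,\dots,1)$ and $\gamma^k\in P_B(X)$. It suffices to show that the distance in (3.3), respectively (3.4), has upper limit at most $2\varepsilon$ along every such sequence. In doing so we may pass to subsequences. Thus we assume that $\gamma^k\to\gamma$ and that $I:=\{i\mid r^k_i>0\}$ does not depend on $k$.

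*Step 1: a partition with boundedly many long blocks.* For $i\in I$ and large $k$, let $n^k_i$ be the power of 2 with
$$\frac1{2\ell}<r^k_in^k_i\le\frac1\ell.$$
Let $0=t^k_0<\dots<t^k_N$ list the distinct points $mn^k_i$, for $i\in I$ and $m=0,\dots,2\ell^2$. If $I$ is empty, put $N=0$. Since $N\le2q\ell^2$, we may assume that $N$ is constant. All the points are multiples of $\min_in^k_i$, so the block lengths tend to infinity.

Let $p^k_{ij}$ be the mass that the density $r^k_ie^{-r^k_is}$ gives to the $j$-th block. Replace this density by its average on each block, and by 0 after $t^k_N$. The $L^1$ error is at most $1/\ell$ up to time $2\ell^2n^k_i$, and at most $2e^{-\ell}\le1/\ell$ afterwards. So for any Borel map $s\mapsto\mu_s\in P_B(\mathbb K)$ with block averages $\bar\mu_j$,
$$\Big|\int_0^\infty r^k_ie^{-r^k_is}\langle\mu_s,c_i\rangle\,ds-\sum_{j\le N}p^k_{ij}\langle\bar\mu_j,c_i\rangle\Big|\le\varepsilon.\tag{7.2}$$
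By (2.1), this applies to flows as well as to paths.

*Step 2: paths and chains.* Let $C(\gamma)\subset\mathbb R^{q(N+1)}$ be the set of arrays $y_{ij}=\langle\mu_j,c_i\rangle$ given by chains of length $N+1$ above $\gamma$. It is compact and convex. By Lemma 4.2(b), its support function in each direction is continuous in $\gamma\in P_B(X)$. The sets are uniformly bounded, so
$$d_H(C(\gamma^k),C(\gamma))\to0.$$

Define linear maps $L_k$, of norm at most 1 for the maximum norms, by
$$(L_ky)_i:=\sum_{j\le N}p^k_{ij}y_{ij}\quad(i\in I),\qquad(L_ky)_i:=y_{i,N+1}\quad(i\notin I).$$
The block averages of a path, followed by $\mu_\infty$, form a chain. Conversely, a chain defines a step path that equals $\mu_{N+1}$ on $[t^k_N,\infty]$. So (7.2) gives $d_H(\Lambda_{r^k}(\gamma^k),L_kC(\gamma^k))\le\varepsilon$, and hence
$$\limsup_k\ d_H\big(\Lambda_{r^k}(\gamma^k),L_kC(\gamma)\big)\le\varepsilon.\tag{7.3}$$

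*Step 3: flows and chains.* Let $\nu^k$ be any flows from $\gamma^k$. By Lemma 7.2(a), compactness and (7.2), the distance from $V(\nu^k)$ to $(L_kC(\gamma))^+$ has upper limit at most $\varepsilon$. If all criteria are discounted, the same holds with $L_kC(\gamma)$ itself.

Conversely, take any $y^k\in C(\gamma)$. Every subsequence has a further subsequence along which $y^k$ converges to the array of a chain. Apply Lemma 7.2(b) to this chain, and then (7.2). Along a further subsequence, we get flows with
$$\limsup_k\ \max_i|V_i(\nu^k)-(L_ky^k)_i|\le\varepsilon.$$
Condition (A) is needed here only if there is an average criterion.

It follows that $\limsup_kd_H(\Gamma_{\delta^k}(\gamma^k),L_kC(\gamma))\le\varepsilon$ in case (a). In case (b), the same holds after adding $\mathbb R^q_+$ to both sets. Together with (7.3), this gives the bound $2\varepsilon$. Since $\ell$ is arbitrary, the theorem follows. □

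## 8 Further remarks

**Mixed criteria with fixed discount factors.** The order $\preceq$ also gives an exact linear program for the mixed problem of [9], with no limit in the discount factors.

**Proposition 8.1.** *Suppose that Assumption 2.1, (S) and (A) hold, and let $\delta\in(0,1]^q$. The closure of $\Gamma_\delta(\gamma)^+$ consists of the vectors $z$ for which there are a flow $\nu$ from $\gamma$ and $\mu\in M$ with*
$$\widehat\nu_t\preceq\widehat\mu\ \ \forall t,\qquad z_i\ge V_i(\nu)\ \text{ if }\delta_i<1,\qquad z_i\ge\langle\mu,c_i\rangle\ \text{ if }\delta_i=1.$$

*Proof:* The admissible pairs $(\nu,\mu)$ form a compact set, and discounted costs are continuous in $\nu$. So the set described is closed. It contains $\Gamma_\delta(\gamma)^+$ by the proof of Lemma 7.2(a).

Conversely, let $(\nu,\mu)$ be admissible, with $\gamma\in P_B(X)$. Follow $\nu$ before time $n$, and then apply Lemma 7.1(b) with $\gamma^k\equiv\widehat\nu_n$. The average costs come arbitrarily close to $\langle\mu,c_i\rangle$, and each discounted cost changes by at most $2B\|c_i\|\delta_i^n$. Let $n\to\infty$. □

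**Finite and ergodic models.** If $X$ and $A$ are finite, Farkas' lemma shows that $\gamma\preceq\gamma'$ exactly when $\gamma'=\gamma+yQ-\widehat y$ for some nonnegative measure $y$ on $\mathbb K$. With equal rates, (PP) is then the multichain program of Hordijk and Kallenberg [10].

At the other extreme, if $U$ contains only constants, the order constraint disappears. For positive rates we then have
$$\min_{z\in\Lambda_r(\gamma)}\lambda\cdot z=\int_0^\infty\min_{\mu\in M}\Big\langle\mu,\sum_i\lambda_ir_ie^{-r_is}c_i\Big\rangle\,ds,$$
which for one state describes the feasible set of Lehrer and Pauzner [12].

**Further research.** Assumption 2.1 requires compact action sets and a drift inequality for every action. It therefore excludes the linear–quadratic example of [9], and it would be useful to replace it by inf-compactness of one cost. Theorem 3.4 also gives no rate of convergence. A quantitative form of Lemma 7.1 would be a first step toward one.
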